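\documentclass[amsmath,amssymb,aps,pra,onecolumn]{revtex4-2}
\usepackage{bm,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem*{theorem-non}{Theorem}
\newcommand{\bx}{\bm{x}}
\newcommand{\bxi}{\bm{x}^{(i)}}
\newcommand{\yi}{y^{(i)}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bT}{\bm{T}}
\newcommand{\bomega}{\bm{\omega}}
\newcommand{\bPhi}{\bm{\Phi}}
\newcommand{\trho}{\tilde{\rho}}
\newcommand{\hcs}{h_{\mathsf{cs}}}
\newcommand{\hqs}{h_{\mathsf{qs}}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\RZ}{RZ}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sym}{sym}

\begin{document}

\title{A Sharp Noise Threshold for Predictive Surrogates of Quantum Processors}
\author{Claude}
\date{Autonomous unpublished manuscript}

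\begin{abstract}
A predictive surrogate is a classical model that is trained on a quantum processor and then predicts its mean values at new gate angles. Existing guarantees mostly concern independent random angles or small angles. Applications use angles that are repeated across a circuit or selected by an optimizer. We determine the noise threshold above which efficient surrogates exist for arbitrary angles. Consider any family of architectures with unknown unital gates, an unknown input state, and depolarizing noise of rate $p$ after each layer. Let $\kappa$ be the exponential growth rate of its light cones. If $\kappa(1-p)^2<1$, then $\mathrm{poly}(1/\epsilon)$ single-shot measurements suffice to learn any Pauli mean value to error $\epsilon$ at all angles simultaneously, whatever the size and depth of the circuit. Learning from an arbitrary distribution of correlated angles is efficient as well. If $\kappa(1-p)^2>1$ and each wire carries a sufficiently large constant number of qubits, then linear surrogates need stretched-exponentially many features, and under a standard cryptographic assumption no efficient learner exists. As a further consequence, Pauli mean values of every circuit of two-qubit unitaries on a product input, with any connectivity, can be computed classically in time $\mathrm{poly}(1/\epsilon)$ once $p>1-1/\sqrt2\approx29.3\%$.
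\end{abstract}

\maketitle

\section{Introduction}

Time on a large quantum processor is scarce, and much of it is spent running one circuit at many settings of its gate angles $\bx\in[-\pi,\pi]^d$. Liao \emph{et al.}~\cite{liao}, building on Ref.~\cite{du}, proposed to replace most of these runs by a \emph{predictive surrogate}, a classical model of the noisy mean value $\Tr(\trho(\bx)O)$ fitted to data from the device. They used such models on superconducting hardware to pre-train variational quantum eigensolvers (VQEs) and to locate a Floquet phase transition.

The available theory does not reach these applications. The first surrogate of Ref.~\cite{liao} is accurate on average over independent uniform angles, but an optimizer seeks out atypical angles. The second accepts correlated angles, as a Floquet circuit requires. It is proved efficient only if each noisy rotation retains an $\mathcal O(1/d)$ fraction of its coherence, or if the angles lie in a small range. Pauli-path simulators have a similar limitation. Their general guarantees average over gates or inputs~\cite{aharonov,fontana,shao,schuster}, and their truncation can fail on particular circuits~\cite{gonzalez}. Some condition is unavoidable, since weakly noisy circuits can perform computations of logarithmic depth~\cite{abin}. This leads to the question:
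\begin{center}
\textit{For which architectures and noise rates do efficient surrogates exist for arbitrary gate angles?}
\end{center}

We show that the answer is governed by one number, the growth rate $\kappa$ of the light cones of the architecture. The critical depolarizing rate is
\begin{equation}\label{eq:pc}
p_c=1-\kappa^{-1/2}.
\end{equation}
The intuition is that an output qubit hears from about $\kappa^t$ sources $t$ layers in its past. Each is attenuated by $(1-p)^t$, and at best they add in quadrature. The same balance gives the Kesten--Stigum threshold for broadcasting on trees~\cite{ks,ekps}.

For $p>p_c$ we construct two surrogates, a kernel estimator $\hcs$ and a regression model $\hqs$. They have the same form as those of Ref.~\cite{liao}, with a new frequency set that is read from the wiring diagram. The first is accurate at \emph{every} input. The second can be trained on \emph{any} input distribution. Both have cost polynomial in $1/\epsilon$. Neither requires Clifford gates or any knowledge of the fixed gates or of the input state.

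For $p<p_c$ we prove that efficient surrogates cease to exist when the wires are wide enough. This holds for every family of architectures, so Eq.~\eqref{eq:pc} is the exact threshold for a guarantee that covers all constant wire widths.

\section{Main results}

\subsection{Problem setup}\label{sec:setup}

An \emph{architecture} has $N$ wires and $L\ge1$ layers. Each layer partitions the wires into blocks of size at most $k$, and one gate acts on each block. Idle wires are blocks of size one. Time $\ell$ is the moment after layer $\ell$. The \emph{cone} of a set of wires at time $\ell$, one layer back, is the union of the blocks of layer $\ell$ that meet it. Iterating defines the cone $t$ layers back.

Let $\mathfrak A$ be any family of architectures with a common bound $k$ and unbounded depth that is closed under deleting initial and final layers. Let $V(t)$ be the largest size, over the family, of the cone of one wire $t$ layers back. Since $V(t+t')\le V(t)V(t')$, the \emph{growth rate}
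\begin{equation}
\kappa=\lim_{t\to\infty}V(t)^{1/t}=\inf_{t\ge1}V(t)^{1/t}\in[1,k]
\end{equation}
exists. Three examples are useful.
\begin{itemize}
\item Local gates on a lattice of fixed dimension have $\kappa=1$ and $p_c=0$.
\item Gates on $k$ wires with unrestricted connectivity have $\kappa=k$ and $p_c=1-1/\sqrt k$.
\item Place one gate at each vertex of a finite part of a bounded-degree graph, and let neighboring vertices exchange a wire after each layer. Then $\kappa$ is the growth rate of the largest balls in the graph.
\end{itemize}

In a \emph{processor}, each wire carries $m$ qubits. Each gate is a sequence of fixed unital channels interleaved with at most $r_0\ge1$ rotations $\RZ(x_l)$. There are $d$ rotations in total, each with its own coordinate of $\bx$. Shared parameters correspond to input distributions under which some coordinates are equal. After each layer, every qubit passes through
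\[
\mathcal D(\rho)=\lambda\rho+(1-\lambda)\Tr(\rho)\,\mathbb I/2,\qquad \lambda=1-p\in(0,1).
\]
Writing $\mathcal G_\ell(\bx)$ for layer $\ell$ and $\mathcal N=\mathcal D^{\otimes mN}$, the target is
\begin{equation}
f(\bx)=\Tr(\trho(\bx)O),\qquad
\trho(\bx)=\mathcal N\circ\mathcal G_L(\bx)\circ\cdots\circ\mathcal N\circ\mathcal G_1(\bx)(\rho_0).
\end{equation}

The learner knows $\mathfrak A,p,m,r_0$ and the \emph{layout}, meaning the architecture and the gate to which each rotation belongs. It does not know the fixed channels or the state $\rho_0$, which may be entangled. Coherent errors and further unital noise within a block are part of the unknown channels, so $p$ need only be a lower bound on the depolarizing rate. Compared with Ref.~\cite{liao}, this model allows more general gates and asks for noise on every qubit in every layer.

The observable is $O=\sum_Pc_PP$, with $n_O$ Pauli terms of any locality and $\sum_P|c_P|\le B$. A training example is a pair $(\bx,y)$ with $\E[y|\bx]=f(\bx)$ and $|y|\le B$. One shot provides such a label: choose a term with probability proportional to $|c_P|$, measure it, and rescale. For $K$-local terms, one Pauli classical-shadow snapshot also works after replacing $B$ by $3^KB$. The risk under an input distribution $\mathbb D$ is
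\begin{equation}
\mathsf R(h)=\E_{\bx\sim\mathbb D}|h(\bx)-f(\bx)|^2.
\end{equation}
Throughout, constants may depend on $\mathfrak A,p,m,r_0$. They do not depend on $N$, $L$, $d$ or $\epsilon$.

\subsection{Predictive surrogate $\hcs$}

For $\bomega\in\{0,\pm1\}^d$, let $\Phi_{\bomega}(\bx)$ be the product over $l$ of $1$, $\cos x_l$ or $\sin x_l$, according as $\omega_l$ is $0$, $1$ or $-1$. Ref.~\cite{liao} keeps all monomials of degree at most $\Lambda$, of which there are $d^{\Theta(\Lambda)}$ for large $d$. We keep far fewer.

A Pauli path that starts at a term of $O$ and occupies $W$ wire segments involves only $\mathcal O(W)$ rotations. They lie in one of $2^{\mathcal O(W)}$ sets that can be listed from the layout. These sets are defined in Supplementary Material (SM)~\ref{sm:cs}. The frequency set $\mathfrak C(\Lambda)$ consists of the $\bomega$ supported in one of them with $W\le\Lambda$.

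The learner collects $n$ examples at independent uniform angles and outputs
\begin{equation}\label{eq:hcs}
\hcs(\bx)=\frac1n\sum_{i=1}^n\mathcal K(\bx,\bxi)\,\yi,\qquad
\mathcal K(\bx,\bx')=\sum_{\bomega\in\mathfrak C(\Lambda)}\tau_{\|\bomega\|_0}\,2^{\|\bomega\|_0}\,\Phi_{\bomega}(\bx)\Phi_{\bomega}(\bx').
\end{equation}
The weights $\tau_j\in[0,1]$ are given in Eq.~\eqref{eq:tau}. They turn off high degrees gradually, which lets us control the largest error.

\begin{theorem}[Informal]\label{thm:cs}
Suppose $\kappa(1-p)^2<1$. With $\Lambda=\mathcal O(\log(2B/\epsilon))$ and $n=\mathrm{poly}(n_O,B/\epsilon)\log(2/\delta)$ examples, with probability at least $1-\delta$,
\[
\sup_{\bx}|\hcs(\bx)-f(\bx)|\le\epsilon .
\]
Training and prediction take time polynomial in the same quantities.
\end{theorem}

The difficult circuits have depth of order $\log(1/\epsilon)$. When $\kappa>1$, their light cones contain $(1/\epsilon)^{\Omega(1)}$ qubits and rotations, so simulating or tabulating the cone is exponentially expensive.

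\subsection{Predictive surrogate $\hqs$}

Sometimes the angles cannot be varied independently even during training. The examples then come from an arbitrary distribution $\mathbb D$. With the feature vector $\bPhi(\bx)=[2^{\|\bomega\|_0/2}\Phi_{\bomega}(\bx)]_{\bomega\in\mathfrak C(\Lambda)}$, define
\begin{equation}\label{eq:hqs}
\hqs(\bx)=\langle\bPhi(\bx),\widehat{\bw}\rangle,\qquad
\widehat{\bw}\in\arg\min_{\|\bw\|_2\le2B}\frac1n\sum_{i=1}^n\big(\langle\bPhi(\bxi),\bw\rangle-\yi\big)^2 .
\end{equation}

\begin{theorem}[Informal]\label{thm:qs}
Suppose $\kappa(1-p)^2<1$. For every distribution $\mathbb D$, the surrogate $\hqs$ reaches $\mathsf R(\hqs)\le\epsilon^2$ with probability at least $1-\delta$, using examples and time $\mathrm{poly}(n_O,B/\epsilon,\log(2/\delta))$.
\end{theorem}

The noise rate is independent of $d$, and there is no restriction on the range of the angles or on how often they repeat. The proof is in SM~\ref{sm:qs}.

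\subsection{Failure of surrogates below the threshold}

The condition in Theorem~\ref{thm:qs} is sharp for every family $\mathfrak A$.

\begin{theorem}[Informal]\label{thm:hard}
Suppose $\kappa(1-p)^2>1$. There are a constant wire width $m$, a constant $\epsilon_0>0$, and layouts from $\mathfrak A$ with input distributions $\mathbb D$ for which the following hold for a single-qubit observable.
\begin{enumerate}
\item[(i)] A linear space that contains a predictor of risk at most $\epsilon_0$ for every processor with the given layout has dimension $2^{d^{\Omega(1)}}$.
\item[(ii)] If pseudorandom functions exist in $\mathsf{NC}^1$, no learner reaches risk $\epsilon_0$ on all such processors in time polynomial in the size of the light cone.
\end{enumerate}
\end{theorem}

Part (i) is unconditional. The assumption in (ii) follows, for example, from the decisional Diffie--Hellman assumption~\cite{nr}. In the examples of Sec.~\ref{sec:setup}, the whole processor can be taken of size polynomial in $d$.

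The proof, in SM~\ref{sm:hard}, stores a weak signal in the Hamming weights of a wire. Gates merge copies of it with almost no loss, which outweighs the noise exactly when $\kappa(1-p)^2>1$. The spare gain pays for multiplications in a finite group, and these suffice for any computation of logarithmic depth.

\subsection{Applications to digital quantum simulation}

Theorem~\ref{thm:cs} gives a guarantee for VQE pre-training. Take $O$ to be the Hamiltonian. If any classical search finds $\hat{\bx}$ within $\epsilon'$ of the minimum of $\hcs$, then
\[
f(\hat{\bx})\le\min_{\bx}f(\bx)+2\epsilon+\epsilon'.
\]
This holds however many adaptive evaluations the search makes. In a Floquet experiment, the same theorem gives one model, for each evolution time and observable, that is valid for every drive strength and disorder realization.

The expansion behind these results also yields a worst-case simulator (SM~\ref{sm:time}).

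\begin{corollary}\label{cor:sim}
Suppose $\kappa(1-p)^2<1$, the gates are known, and $\rho_0$ is a known product state. For every $\bx$ and $0<\epsilon\le B$, a deterministic classical algorithm computes $f(\bx)$ to error $\epsilon$ in time $n_O(2B/\epsilon)^{\mathcal O(1)}$. In particular, this holds for all circuits of two-qubit unitaries, of any depth and connectivity, when $p>1-1/\sqrt2$.
\end{corollary}

\section{Discussion and outlook}

Whether a noisy processor has an efficient surrogate for arbitrary angles is decided by the product $\kappa(1-p)^2$. Architectures of subexponential growth have one at every constant noise rate. Architectures of exponential growth have a positive threshold, given by Eq.~\eqref{eq:pc}.

Several questions remain open. The lower bound uses wide wires and stochastic gates. For unitary gates on single-qubit wires, we prove only that the threshold is at most $p_c$. We do not treat $p=p_c$. The polynomial exponents in our upper bounds are large, and we have not optimized them. Unitality is used in an essential way, so resets and amplitude damping need a different criterion. Finally, it would be interesting to know whether the same threshold governs surrogates for full output distributions.

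\appendix
\renewcommand{\appendixname}{SM}

\section{Preliminary}

\subsection{Notation and standard tools}

For an operator on $n'$ qubits, let $\|X\|_q=(2^{-n'}\Tr|X|^q)^{1/q}$. Pauli strings are orthonormal in $\|\cdot\|_2$, and $\|X\|_\infty\le2^{n'/q}\|X\|_q$. For a Pauli string $Q$, let $\supp Q$ be the set of \emph{wires} on which it acts, let $w(Q)=|\supp Q|$, and let $|Q|\ge w(Q)$ be the number of \emph{qubits} on which it acts. Then $\mathcal N(Q)=\lambda^{|Q|}Q$.

The adjoint layer $\mathcal G_\ell^*$ sends an operator supported on $T$ to one supported on the cone of $T$. The result depends only on the gates that meet $T$. By unitality, traceless operators stay traceless.

\begin{fact}[Ref.~\cite{pwpr}]\label{f:contr}
A unital channel and its adjoint do not increase $\|\cdot\|_q$ for any $1\le q\le\infty$.
\end{fact}

\begin{fact}[Hypercontractivity; King~\cite{king}, extending Ref.~\cite{mo}]\label{f:hyper}
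If $1<q\le q'<\infty$ and $\lambda^2\le(q-1)/(q'-1)$, then $\|\mathcal N(X)\|_{q'}\le\|X\|_q$ for every Hermitian $X$.
\end{fact}

\begin{fact}\label{f:conc}
Let $v_1,\dots,v_n$ be i.i.d.\ Euclidean vectors of norm at most $R$. With probability at least $1-\delta/2$, their average is within $R\eta_n$ of its mean, where $\eta_n=(1+\sqrt{2\ln(2/\delta)})/\sqrt n$.
\end{fact}
Indeed, the expected distance is at most $R/\sqrt n$, and McDiarmid's inequality applies with differences $2R/n$.

\begin{fact}[Barrington~\cite{barrington}]\label{f:barr}
Fix a five-cycle $\alpha_*\in S_5$. If $F:\{0,1\}^\nu\to\{0,1\}$ has a Boolean circuit of fan-in two and depth $t$, then there are at most $4^t$ elements of $S_5$, each a function of one input bit, whose ordered product is $\alpha_*$ when $F=1$ and the identity when $F=0$.
\end{fact}

A rotation channel is affine in $(\cos x_l,\sin x_l)$. Hence $f$ lies in the span of the $\Phi_{\bomega}$. For a function $g$ in this span and $S\subseteq[d]$, its component with frequency support exactly $S$ is
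\begin{equation}\label{eq:comp}
g^S(\bx)=\E_{\bx'}\Big[g(\bx')\prod_{l\in S}2\cos(x_l-x'_l)\Big],
\end{equation}
where $\bx'$ is uniform. We write $g^{=j}=\sum_{|S|=j}g^S$.

\subsection{Literature review}

\noindent\textbf{Learning-based surrogates.} The trigonometric kernel comes from Ref.~\cite{du}. Its noisy version and the regression model come from Ref.~\cite{liao}. Surrogates for small patches of parameter space are studied in Ref.~\cite{lerch}. None of these works gives a polynomial guarantee for unrestricted angles at a constant noise rate.

\medskip\noindent\textbf{Classical simulation of noisy circuits.} We use the Pauli-path expansion of Refs.~\cite{aharonov,fontana,shao,schuster}. Ref.~\cite{gonzalez} proves worst-case convergence for circuits with sparse non-Clifford gates and shows that plain truncation can diverge. We avoid this divergence by treating a constant number of initial layers exactly. On lattices, light cones already give quasi-polynomial estimates of mean values~\cite{nrg}. Nelson \emph{et al.}~\cite{nelson} combine hypercontractivity with a cluster expansion to sample noisy lattice circuits in polynomial time beyond a constant depth. That work is the closest to our upper bound in method. To reach the exact threshold under exponential growth, we count paths only on a sparse set of time slices and use orthogonality between the resulting classes.

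\medskip\noindent\textbf{Noise thresholds.} Evans and Schulman~\cite{es} obtained the condition $k\lambda^2<1$ for the loss of information in classical circuits. In quantum circuits, Razborov~\cite{razborov} proved loss of information for $p>1-1/k$. Kempe \emph{et al.}~\cite{kruw} proved it for $p>1-\sqrt{2^{1/k}-1}$, or $35.7\%$ at $k=2$, and reached $29.3\%$ when the only two-qubit gate is CNOT. Both papers allow resets, which we do not. Without resets, the relative entropy to the maximally mixed state contracts by $\lambda^2$ per layer~\cite{mfw}. These results show that sufficiently deep circuits forget their input. Our concern is to approximate the signal at the depths where it survives.

\medskip\noindent\textbf{Ideas used in the proofs.} Amplification by weighted sums on a tree goes back to Refs.~\cite{ks,ekps}. Ref.~\cite{jklm} shows that bounded messages can approach the Kesten--Stigum threshold in tree reconstruction. In our setting the messages themselves are noisy and the gates must be unital. The weights $\tau_j$ come from Barvinok's interpolation map~\cite{barvinok}. Bounding the $\ell_1$ norm of low-degree coefficients follows Mansour~\cite{mansour}. Deriving hardness of learning from cryptography is standard~\cite{kv}.

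\section{Learnability of $\hcs$ (Proof of Theorem~\ref{thm:cs})}\label{sm:cs}

We state the theorem and two lemmas, deduce the theorem, and then prove the lemmas.

\begin{theorem-non}[Formal statement of Theorem~\ref{thm:cs}]
Let $\kappa\lambda^2<1$. There is a constant $C$ with the following property. For $0<\epsilon\le B$ and $0<\delta<1$, one can choose $\Lambda\le C\log(2B/\epsilon)$ and $\tau_j\in[0,1]$ such that
\[
M:=|\mathfrak C(\Lambda)|\le n_O(2B/\epsilon)^C .
\]
With $n\ge CB^2M^2\epsilon^{-2}\log(2/\delta)$ independent examples at uniform inputs, $\sup_{\bx}|\hcs(\bx)-f(\bx)|\le\epsilon$ with probability at least $1-\delta$.
\end{theorem-non}

Write $f_P(\bx)=\Tr(\trho(\bx)P)$.

\begin{lemma}[Absolutely convergent expansion]\label{lem:exp}
Let $\kappa\lambda^2<1$. There are constants $a\ge1$ and $0<c\le1$ such that, for every Pauli string $P\ne\mathbb I$, there is a finite expansion $f_P=\sum_\gamma f_\gamma$. Each index $\gamma$ has an integer weight $W_\gamma\ge1$ and a set $J_\gamma\subseteq[d]$. The indices, weights and sets depend only on the layout and $P$, and:
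\begin{enumerate}
\item[(i)] at most $a^W$ indices have weight $W$;
\item[(ii)] $|J_\gamma|\le aW_\gamma$, and $f_\gamma$ is a combination of the $\Phi_{\bomega}$ with $\bomega$ supported in $J_\gamma$;
\item[(iii)] $\sum_{\gamma:W_\gamma=W}|f_\gamma(\bx)|\le ae^{-cW}$ for every $\bx$ and $W$.
\end{enumerate}
\end{lemma}

Let $\mathcal S(\Lambda)$ consist of the empty set and all subsets of the sets $J_\gamma$ with $W_\gamma\le\Lambda$, taken over all non-identity terms of $O$. Define
\[
\mathfrak C(\Lambda)=\{\bomega:\text{the support of }\bomega\text{ belongs to }\mathcal S(\Lambda)\}.
\]
For $\Lambda\ge1$, parts (i) and (ii) give $M\le n_O2^{\mathcal O(\Lambda)}$. The entries of $\bPhi$ are orthonormal under the uniform distribution. Summing over the sines and cosines on each support also gives
\begin{equation}\label{eq:norm}
\|\bPhi(\bx)\|_2^2=\sum_{S\in\mathcal S(\Lambda)}2^{|S|}=M\qquad\text{for every }\bx .
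\end{equation}

\begin{lemma}[Uniform truncation error]\label{lem:trunc}
Let $\kappa\lambda^2<1$ and $0<\varepsilon\le1/2$. There are $\Lambda=\mathcal O(\log(1/\varepsilon))$ and $\tau_j\in[0,1]$, depending only on $\varepsilon,a,c$, such that every term $P$ of $O$ satisfies
\[
\sup_{\bx}\Big|f_P(\bx)-\sum_{S\in\mathcal S(\Lambda)}\tau_{|S|}f_P^S(\bx)\Big|\le\varepsilon .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:cs}]
Apply Lemma~\ref{lem:trunc} with $\varepsilon=\epsilon/(2B)$. By Eq.~\eqref{eq:comp}, $\E\hcs=\sum_{S\in\mathcal S(\Lambda)}\tau_{|S|}f^S$, which is uniformly within $\epsilon/2$ of $f$.

The vectors $\yi\bPhi(\bxi)$ have norm at most $B\sqrt M$. By Fact~\ref{f:conc}, with probability at least $1-\delta$ their average is within $B\sqrt M\eta_n$ of its mean. On this event, Cauchy--Schwarz, Eq.~\eqref{eq:norm} and $\tau_j\le1$ give
\[
|\hcs(\bx)-\E\hcs(\bx)|\le BM\eta_n\qquad\text{for all }\bx .
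\]
For the stated $n$ this is at most $\epsilon/2$.
\end{proof}

\subsection{The expansion (Proof of Lemma~\ref{lem:exp})}\label{sm:exp}

Put $V_s=\max_{t\le s}V(t)$. Since $\kappa\ge1$, we have $V_s^{1/s}\to\kappa$. Using $\kappa\lambda^2<1$, fix first $s$ and then $t_0$ so that
\begin{equation}\label{eq:choice}
\sigma:=\lambda\,(8esV_s)^{1/(2s)}<1,\qquad mV_sV(t_0)\lambda^{2t_0}\le1 .
\end{equation}

If $L<t_0+s$, use a single index of weight $W=w(P)$, and let $J_\gamma$ contain all rotations in the cone of $P$. Then $|J_\gamma|=\mathcal O(W)$, and the last noise layer gives $|f_P|\le\lambda^W$. From now on assume $L\ge t_0+s$.

\smallskip\noindent\underline{\textit{The first $t_0$ layers.}}
Let $\mathcal E$ be the channel of these layers, including their noise, and let $\rho_{t_0}=\mathcal E(\rho_0)$. Let $X$ be Hermitian and supported on at most $V_su$ wires. We claim that, at every $\bx$,
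\begin{equation}\label{eq:early}
|\Tr(\rho_{t_0}X)|\le2^u\|X\|_2 .
\end{equation}
Apply Facts~\ref{f:hyper} and~\ref{f:contr} alternately with exponents $q_j=1+\lambda^{-2j}$, starting from $q_0=2$. This gives $\|\mathcal E^*X\|_{q_{t_0}}\le\|X\|_2$. The operator $\mathcal E^*X$ acts on at most $n'=mV(t_0)V_su$ qubits, and $n'/q_{t_0}\le u$ by Eq.~\eqref{eq:choice}. Thus $\|\mathcal E^*X\|_\infty\le2^u\|X\|_2$, which proves the claim for any $\rho_0$.

\smallskip\noindent\underline{\textit{Grouping the paths in the remaining layers.}}
Evolve $P$ backward to time $t_0$ and expand in Pauli strings after each layer. The result is a sum over paths $P=Q_L,Q_{L-1},\dots,Q_{t_0}$. A path contributes
\[
\prod_{\ell=t_0+1}^{L}\Big(\lambda^{|Q_\ell|}\,2^{-mN}\Tr\big[Q_{\ell-1}\mathcal G_\ell^*(Q_\ell)\big]\Big)\;Q_{t_0}.
\]
On a contributing path every support is nonempty and lies in the cone of the preceding one.

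The \emph{profile} of a path is $\bW=(W_0,\dots,W_{s-1})$, where
\[
W_o=\sum_{t_0<\ell\le L,\ \ell\equiv o\ (\mathrm{mod}\ s)}w(Q_\ell).
\]
Its \emph{weight} is $W=\sum_oW_o\ge w(P)$. For each profile, select the first residue $o$ that minimizes $W_o$, and put $u=W_o$. Then $1\le u\le W/s$. Let $\ell_1>\dots>\ell_I$ be the times in $(t_0,L]$ with this residue. The \emph{skeleton} of the path is $\bT=(T_1,\dots,T_I)$, where $T_i=\supp Q_{\ell_i}$. Set $\ell_0=L$ and $T_0=\supp P$.

Our indices are the pairs $\gamma=(\bW,\bT)$ such that $W\ge w(P)$, each $T_i$ is a nonempty subset of the cone of $T_{i-1}$ at time $\ell_i$, and $\sum_{i\ge1}|T_i|=u$. Let $X_\gamma$ be the sum of the contributions of all paths with this profile and skeleton. Define
\[
f_\gamma=\Tr(\rho_{t_0}X_\gamma),\qquad W_\gamma=W .
\]
Every contributing path belongs to exactly one index, so $f_P=\sum_\gamma f_\gamma$.

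Let $J_\gamma$ contain the rotations met by going back $s+t_0$ layers, or to the input if that comes first, from each $T_i$ at time $\ell_i$, for $0\le i\le I$. Consecutive times differ by at most $s$, and $\ell_I\le t_0+s$. Hence $f_\gamma$ depends on no other rotation. Moreover,
\[
|J_\gamma|\le r_0(s+t_0)k^{s+t_0}\big(w(P)+u\big)=\mathcal O(W).
\]
Each path contribution, and $\rho_{t_0}$, is affine in $(\cos x_l,\sin x_l)$ for each $l$, and no rotation occurs twice. This proves (ii).

\smallskip\noindent\underline{\textit{The number of skeletons.}}
Fix a profile. Encode $\bT$ by concatenating the indicator vectors of the sets $T_i$ inside the cones of $T_{i-1}$. This string can be decoded from left to right. It has $u$ ones and length at most $V_s(w(P)+u)\le2V_sW$. After padding with zeros, the number of skeletons is at most
\begin{equation}\label{eq:count}
\binom{2V_sW}{u}\le\Big(\frac{2eV_sW}{u}\Big)^{u}\le(2esV_s)^{W/s}.
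\end{equation}
The last step uses $u\le W/s$ and the fact that the middle expression increases for $u\le2V_sW$. There are at most $(W+1)^s$ profiles of weight $W$. This proves (i).

\smallskip\noindent\underline{\textit{Orthogonality.}}
For each profile and each $\bx$, we claim that
\begin{equation}\label{eq:orth}
\sum_{\bT}\|X_{(\bW,\bT)}\|_2^2\le\lambda^{2W}.
\end{equation}
Let $\bm z=(z_0,\dots,z_{s-1})$ have complex entries of modulus one. At each time $\ell>t_0$, replace the noise by the map
\[
Q\longmapsto\lambda^{|Q|-w(Q)}\,z_{\ell\bmod s}^{\,w(Q)}\,Q .
\]
This is a contraction for $\|\cdot\|_2$. At each selected time $\ell_i$, also project onto the Pauli strings with support exactly $T_i$. Let $Y_{\bT}(\bm z)$ be the result of evolving $P$ backward to time $t_0$ in this way.

The gates are contractions by Fact~\ref{f:contr}, and the projections at each selected time form an orthogonal decomposition. Induction over the layers therefore gives
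\[
\sum_{\bT}\|Y_{\bT}(\bm z)\|_2^2\le\|P\|_2^2=1 .
\]
The coefficient of $z_0^{W_0}\cdots z_{s-1}^{W_{s-1}}$ in $Y_{\bT}(\bm z)$ is $\lambda^{-W}X_{(\bW,\bT)}$. Averaging over $\bm z$ and applying Parseval's identity proves Eq.~\eqref{eq:orth}.

\smallskip\noindent\underline{\textit{Summation.}}
The operator $X_\gamma$ is Hermitian. It is supported on the cone of $T_I$ at time $t_0$, which has at most $V_su$ wires. By Eqs.~\eqref{eq:early}--\eqref{eq:orth} and Cauchy--Schwarz,
\[
\sum_{\bT}|f_{(\bW,\bT)}(\bx)|\le2^{W/s}\,(2esV_s)^{W/(2s)}\,\lambda^W=\sigma^W .
\]
Summing over the profiles of weight $W$ gives at most $(W+1)^s\sigma^W$. Since $\sigma<1$, this proves (iii). \qed

\subsection{Truncation error (Proof of Lemma~\ref{lem:trunc})}

The weights below have $\tau_0=1$, so the case $P=\mathbb I$ is immediate. Let $P\ne\mathbb I$.

\smallskip\noindent\underline{\textit{Analyticity in the degree.}}
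For fixed $\bx$, put $\varphi(\zeta)=\sum_j\zeta^jf_P^{=j}(\bx)$. Define $\varphi_W$ in the same way from $\sum_{W_\gamma=W}f_\gamma$. By Lemma~\ref{lem:exp}(ii), $\varphi_W$ has degree at most $aW$.

For $\zeta\in[-1,1]$, multiplying the degree-$j$ component by $\zeta^j$ is the same as averaging over independent shifts $x_l\mapsto x_l+\pi$, each made with probability $(1-\zeta)/2$. Hence $|\varphi_W|\le ae^{-cW}$ on $[-1,1]$.

Bernstein's inequality says that a polynomial of degree $D$ bounded by one on $[-1,1]$ is bounded by $\varrho^D$ inside the ellipse with foci $\pm1$ and semi-axis sum $\varrho$. Taking $\varrho=e^{c/(2a)}$ gives
\[
|\varphi|\le a':=a\sum_{W\ge1}e^{-cW/2}
\]
on a fixed neighborhood of $[-1,1]$.

\smallskip\noindent\underline{\textit{The weights.}}
Choose a constant $\eta>0$ such that this neighborhood contains the rectangle $-\eta\le\mathrm{Re}\,\zeta\le1+\eta$, $|\mathrm{Im}\,\zeta|\le2\eta$. Set
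\[
\phi(v)=-\eta\ln(1-v),\qquad v_0=1-e^{-1/\eta},\qquad v_1=1-e^{-1-1/\eta}.
\]
Then $\phi(v_0)=1$, $v_0<v_1$, and $\phi$ maps the disk $|v|\le v_1$ into the rectangle. For an integer $D\ge0$ define
\begin{equation}\label{eq:tau}
\tau_j=\sum_{i=0}^{D}v_0^{\,i}\,[v^i]\phi(v)^j,
\end{equation}
where $[v^i]$ extracts a Taylor coefficient. The coefficients of $\phi$ are nonnegative and $\phi(0)=0$. Thus $0\le\tau_j\le1$, $\tau_0=1$, and $\tau_j=0$ for $j>D$.

The sum $\sum_j\tau_jf_P^{=j}(\bx)$ is the degree-$D$ Taylor polynomial of $\varphi\circ\phi$, evaluated at $v_0$. Cauchy's estimate gives
\[
\Big|f_P(\bx)-\sum_j\tau_jf_P^{=j}(\bx)\Big|\le a'\sum_{i>D}(v_0/v_1)^i\le\frac\varepsilon2
\]
for a suitable $D=\mathcal O(\log(1/\varepsilon))$.

\smallskip\noindent\underline{\textit{The omitted supports.}}
If $S\notin\mathcal S(\Lambda)$, then $f_\gamma^S=0$ whenever $W_\gamma\le\Lambda$. For the other indices, Eq.~\eqref{eq:comp} gives $|f_\gamma^S(\bx)|\le2^{|S|}\E_{\bx'}|f_\gamma(\bx')|$, and $f_\gamma^S=0$ unless $S\subseteq J_\gamma$. With $b=c/(2a)$,
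\[
\sum_{S\subseteq J_\gamma,\,|S|\le D}2^{|S|}\le(2/b)^D(1+b)^{|J_\gamma|}\le(2/b)^De^{cW_\gamma/2}.
\]
Lemma~\ref{lem:exp}(iii) now yields
\[
\sum_{S\notin\mathcal S(\Lambda)}\tau_{|S|}|f_P^S(\bx)|\le(2/b)^D\,a\sum_{W>\Lambda}e^{-cW/2}.
\]
This is at most $\varepsilon/2$ for a suitable $\Lambda=\mathcal O(D+\log(1/\varepsilon))$. Adding the two errors proves the lemma. \qed

\section{Learnability of $\hqs$ (Proof of Theorem~\ref{thm:qs})}\label{sm:qs}

\begin{theorem-non}[Formal statement of Theorem~\ref{thm:qs}]
Let $\kappa\lambda^2<1$. There is a constant $C$ with the following property. For $0<\epsilon\le B$ and $0<\delta<1$, one can choose $\Lambda$ with $M=|\mathfrak C(\Lambda)|\le n_O(2B/\epsilon)^C$ such that, for every $\mathbb D$,
\[
n\ge CB^4M^2\epsilon^{-4}\log(2/\delta)
\]
independent examples from $\mathbb D$ give $\mathsf R(\hqs)\le\epsilon^2$ with probability at least $1-\delta$. It suffices to solve Eq.~\eqref{eq:hqs} to additive accuracy $\epsilon^2/4$.
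\end{theorem-non}

\begin{proof}
For each non-identity term of $O$, keep the part of the expansion in Lemma~\ref{lem:exp} with $W_\gamma\le\Lambda$. Keep any identity term exactly. For a suitable $\Lambda=\mathcal O(\log(2B/\epsilon))$, this gives a function $g=\langle\bPhi,\bw^*\rangle$ with $\sup|g-f|\le\epsilon/2$. Orthonormality under the uniform distribution gives $\|\bw^*\|_2\le\sup|g|\le2B$. So $\bw^*$ is feasible, and $\mathsf R(g)\le\epsilon^2/4$ under every $\mathbb D$.

Let $\Sigma=\E[\bPhi\bPhi^\top]$ and $\bm b=\E[y\bPhi]$ under $\mathbb D$. Up to a term independent of $\bw$, the risk of $\langle\bPhi,\bw\rangle$ is
\[
\bw^\top\Sigma\bw-2\bm b^\top\bw .
\]
The objective in Eq.~\eqref{eq:hqs} has the same form with empirical averages $\widehat\Sigma$ and $\widehat{\bm b}$. By Fact~\ref{f:conc} and Eq.~\eqref{eq:norm}, with probability at least $1-\delta$,
\[
\|\widehat\Sigma-\Sigma\|_F\le M\eta_n,\qquad\|\widehat{\bm b}-\bm b\|_2\le B\sqrt M\eta_n .
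\]
The two quadratic expressions then differ by at most $8B^2M\eta_n$ on the feasible ball. Therefore
\[
\mathsf R(\hqs)\le\frac{\epsilon^2}4+\frac{\epsilon^2}4+16B^2M\eta_n\le\epsilon^2 .\qedhere
\]
\end{proof}

\section{Hardness below the threshold (Proof of Theorem~\ref{thm:hard})}\label{sm:hard}

\begin{theorem-non}[Formal statement of Theorem~\ref{thm:hard}]
Let $\kappa\lambda^2>1$. There are $m$ and $a_0>0$, depending only on $\mathfrak A$ and $p$, with the following property. Fix $C_0$. For every $\nu\ge2$ there is a layout from $\mathfrak A$ of depth $\mathcal O(\log\nu)$ with $\nu\le d\le\nu^{\mathcal O(1)}$, together with a surjection $\iota:[d]\to[\nu]$. For every $F:\{0,1\}^\nu\to\{0,1\}$ with a circuit of depth at most $C_0\log\nu$, some processor with this layout and the all-zero input satisfies
\begin{equation}\label{eq:exact}
\trho(\bx)=2^{-mN}\big(\mathbb I+a_0(-1)^{F(\bm z)}Z_1\big)
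\qquad\text{when }x_l=\pi z_{\iota(l)}\text{ for all }l .
\end{equation}
Let $\mathbb D$ be the law of this $\bx$ for uniform $\bm z\in\{0,1\}^\nu$. For $O=Z_1$, $\epsilon_0=a_0^2/10$ and large enough $C_0$, statements (i) and (ii) of Theorem~\ref{thm:hard} hold. In (ii), the learner must succeed with probability at least $2/3$, its running time includes prediction, and the pseudorandom functions are assumed secure against polynomial-size circuits.
\end{theorem-non}

Equation~\eqref{eq:exact} is exact for a reason. If the error probability of the noisy computation depended on its intermediate values, the labels could reveal more than $F$. We prevent this by a symmetry.

Let $G=S_5$ and $q=|G|=120$. A random element of $G$ is a \emph{$\beta$-copy of $\alpha$} if it equals $\alpha$ with probability $\beta$ and is otherwise uniform on $G$. We call $\beta$ its \emph{strength}. Strength can be reduced to any smaller nonnegative value by occasionally substituting a uniform element. We call this \emph{attenuation}.

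A \emph{gate tree} is a rooted tree of gates in which each non-root gate is joined by a wire to its parent in the next layer. Each edge passes through one layer of noise, and each gate has at most $k$ children.

\begin{lemma}[Regular subtrees]\label{lem:tree}
Let $s,J\ge1$ and $D_s=1+s\log_2k$. Some architecture in $\mathfrak A$ contains a gate tree of depth $Js$, with all leaves in the first layer, of the following form. Call the gates at height $js$ the level-$j$ nodes. Each level-$j$ node has exactly $r_j$ descendants at level $j-1$, where $1\le r_j\le k^s$ and
\[
r_1\cdots r_J\ge\frac1k\Big(\frac{\kappa^s}{2D_s}\Big)^J .
\]
\end{lemma}

\begin{lemma}[Amplifiers and multipliers]\label{lem:amp}
There is an absolute constant $0<c_0\le1$ such that, for every $s$, there are a width $m$ and constants $\beta_*,\theta\in(0,1]$ with the following property. Take a gate tree with $r$ leaves, all at depth $s$. Suppose the leaf gates have computed independent elements of $G$.
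\begin{enumerate}
\item[(a)] If these are $\beta$-copies of one element $\alpha$ and $\beta\le\beta_*$, the root can compute a $(c_0\lambda^s\sqrt r\,\beta)$-copy of $\alpha$.
\item[(b)] If $r=2$ and they are $\beta$-copies of $\alpha$ and $\alpha'$, the root can compute a $(\theta\beta^2)$-copy of $\alpha\alpha'$.
\end{enumerate}
The gates follow classical stochastic rules that do not depend on $\alpha,\alpha'$. Each rule sends independent uniform inputs to a uniform output.
\end{lemma}

Such a rule defines an allowed gate. Measure the block in the computational basis, apply the rule to the incoming tree wires, and write the result on the outgoing tree wire. Fill all other output qubits with uniform bits. This channel preserves the maximally mixed state, so it is unital.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Since $\kappa\lambda^2>1$, we can fix $s$ with $c_0\lambda^s\sqrt{\kappa^s/(2D_s)}\ge2$. Take $m,\beta_*,\theta$ from Lemma~\ref{lem:amp} and a tree from Lemma~\ref{lem:tree}. The gains $g_j=c_0\lambda^s\sqrt{r_j}$ satisfy
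\[
g_j\le\bar g:=k^{s/2},\qquad g_1\cdots g_J\ge2^J/\sqrt k .
\]

\smallskip\noindent\underline{\textit{Scheduling.}}
All nodes at level $j$ will hold copies of the same strength $\beta_j\le\beta_*$. Start with $\beta_0=\beta_*$, and put $\beta_\flat=\theta(\beta_*/\bar g)^2$.
\begin{itemize}
\item If $g_j\beta_{j-1}\le\beta_*$, use amplifiers at level $j$ and set $\beta_j=g_j\beta_{j-1}$.
\item Otherwise $g_j>1$, so $r_j\ge2$, and $\beta_{j-1}>\beta_*/\bar g$. Keep two level-$(j-1)$ descendants of each level-$j$ node, use multipliers, and attenuate to $\beta_j=\beta_\flat$.
\end{itemize}
In the second case $\beta_j\ge\xi g_j\beta_{j-1}$, where $\xi=\beta_\flat/(\bar g\beta_*)\in(0,1)$ is a constant. If there are $H'$ multiplier levels, then
\[
\beta_*\ge\beta_J\ge\beta_*\,\xi^{H'}2^J/\sqrt k .
\]
Thus any desired number $H\ge1$ of multiplier levels is reached with $J=\mathcal O(H)$.

Choose a node on the $H$-th multiplier level as the output gate, and delete all later layers. Below it, order the two inputs of every multiplier. The left and right choices assign each leaf an index $i\in[2^H]$. If the leaves with index $i$ hold $\beta_*$-copies of $\alpha_i$, all independent, the output gate computes a $\beta_\flat$-copy of $\alpha_1\cdots\alpha_{2^H}$. This follows by induction on the level, since disjoint subtrees use independent randomness.

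\smallskip\noindent\underline{\textit{Input and output.}}
Apply Fact~\ref{f:barr} to $F$. Insert identity instructions so that instruction $i$ reads bit $i$ modulo $\nu$ and the length is $2^H$, with $\nu\le2^H\le\nu^{\mathcal O(1)}$. The length and the reading order are then independent of $F$. The depth of the architecture is $\mathcal O(\log\nu)$, and the cone of the output has $\nu^{\mathcal O(1)}$ gates.

Give each leaf one rotation, and let $\iota$ assign to it the bit that its instruction reads. A Hadamard gate, $\RZ(\pi z)$ and another Hadamard gate turn $|0\rangle$ into $|z\rangle$ up to a phase. A fixed stochastic rule then converts the two possible strings on this wire into the two values of the instruction. It can be chosen to send a uniform string to a uniform element of $G$, because each of these two strings has uniform probability $2^{-m}\le1/(2q)$; we take $m$ large enough for this. Attenuate to $\beta_*$.

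Fix a set of $60$ elements of $G$ that contains $\alpha_*$ and omits the identity. The output gate writes on one qubit, called qubit 1, whether its element lies in this set. It writes uniform bits elsewhere. Let every unused gate be completely depolarizing. All fixed channels are unital, and after the last noise layer Eq.~\eqref{eq:exact} holds with $a_0=\lambda\beta_\flat$.

\smallskip\noindent\underline{\textit{Part (i).}}
For large enough $C_0$, the targets include $a_0\chi$ for all $2^\nu$ parity functions $\chi$ of $\bm z$. These parities are orthonormal in $L^2(\mathbb D)$. Let $\Pi$ project onto the given linear space. Risk at most $a_0^2/10$ forces $\|\Pi\chi\|^2\ge9/10$. Hence the dimension is at least
\[
\sum_\chi\|\Pi\chi\|^2\ge\tfrac9{10}\,2^\nu=2^{d^{\Omega(1)}} .
\]

\smallskip\noindent\underline{\textit{Part (ii).}}
Let $F$ be a pseudorandom function in $\mathsf{NC}^1$. The layout of the cone and the map $\iota$ have polynomial size and do not depend on the key, so a distinguisher may hold them as advice. By Eq.~\eqref{eq:exact}, one query to $F$ simulates a training example exactly, whether its label is a shot of $Z_1$ or a classical-shadow snapshot.

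Run the learner, and use the sign of its prediction at a fresh random input to guess $(-1)^{F(\bm z)}$. Risk at most $a_0^2/10$ makes the sign correct with probability at least $9/10$. The guess is therefore correct with probability at least $\frac23\cdot\frac9{10}=\frac35$. For a truly random function, it is correct with probability at most $\frac12+\nu^{\mathcal O(1)}2^{-\nu}$. This contradicts pseudorandomness.
\end{proof}

\subsection{Regular subtrees (Proof of Lemma~\ref{lem:tree})}

Since $V(t)\ge\kappa^t$, some architecture in $\mathfrak A$ with $Js+1$ layers has an output wire whose cone contains at least $\kappa^{Js}/k$ first-layer gates. Every gate of this cone below the last layer has a wire leading to a gate of the cone in the next layer. Choose one such wire for each gate, and discard branches that do not reach the first layer. The result is a gate tree with at least $\kappa^{Js}/k$ leaves.

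We prune it for $j=1,\dots,J$ in turn. Suppose every surviving node at level $j-1$ has $r_1\cdots r_{j-1}$ leaves. A surviving node at level $j$ has between $1$ and $k^s$ surviving descendants at level $j-1$. Sort the level-$j$ nodes into at most $D_s$ classes according to the interval $[2^i,2^{i+1})$ containing this number. Keep the class with the most leaves. For each of its nodes, keep exactly $r_j=2^i$ descendants at level $j-1$, with their subtrees.

Each round retains at least a fraction $1/(2D_s)$ of the leaves. After the last round, the root has $r_1\cdots r_J$ leaves, which proves the bound. \qed

\subsection{Amplifiers and multipliers (Proof of Lemma~\ref{lem:amp})}

\noindent\underline{\textit{Wires as Gaussian vectors.}}
Let $m=qm'$, and split each wire into $q$ parts of $m'$ bits, indexed by $G$. Partition $\mathbb R$ into consecutive intervals $I_0,\dots,I_{m'}$, where $I_j$ has standard Gaussian measure $\binom{m'}j2^{-m'}$.

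To \emph{read} a wire, replace each part of Hamming weight $j$ by an independent standard Gaussian conditioned on $I_j$. This gives a vector $\Gamma\in\mathbb R^G$. To \emph{write} a vector, replace each coordinate in $I_j$ by a uniform string of weight $j$. Reading sends the uniform law to the standard Gaussian law, and writing does the reverse.

The \emph{symbol} $\sym(\Gamma)\in G$ is the index of the largest coordinate. Ties have probability zero. To \emph{encode} $\alpha$, sample a standard Gaussian vector conditioned on having symbol $\alpha$. An encoded $\beta$-copy of $\alpha$ has density $1+\beta\psi$ with respect to the Gaussian law, where
\[
\psi(\Gamma)=q\,\mathbf 1[\sym(\Gamma)=\alpha]-1,\qquad\|\psi\|^2=q-1 .
\]
Norms and inner products in this subsection are those of Gaussian $L^2$.

Let $T_\rho$ be the Gaussian noise operator, which multiplies the Hermite component of degree $j$ by $\rho^j$. The linear component $\psi_1$ of $\psi$ is nonzero, because $\E[\psi\,\Gamma_\alpha]=\E\max_{\alpha'}\Gamma_{\alpha'}>0$. Put $c_0=\|\psi_1\|^2/(4(q-1))$. Then
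\begin{equation}\label{eq:stab}
\langle\psi,T_\rho\psi\rangle\ge4c_0(q-1)\rho\qquad(0\le\rho\le1).
\end{equation}

\smallskip\noindent\underline{\textit{One edge.}}
On basis states, the noise keeps each bit with probability $\lambda$ and otherwise resamples it. Let $K_\lambda$ be the Markov operator of writing, applying this noise, and reading. It is a self-adjoint contraction. We claim that $K_\lambda\to T_\lambda$ strongly as $m'\to\infty$.

Reading couples the normalized Hamming weight of a uniform part to a Gaussian by quantiles. By the central limit theorem, their difference tends to zero in probability. The normalized weights before and after the noise converge jointly to Gaussians with correlation $\lambda$. Hence
\[
\langle\phi,K_\lambda\phi'\rangle\to\langle\phi,T_\lambda\phi'\rangle
\]
for bounded continuous $\phi,\phi'$, and by density for all $\phi,\phi'\in L^2$. Reading and then writing only permutes the bits of each part at random, so $K_\lambda^2=K_{\lambda^2}$. Thus
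\[
\|K_\lambda\phi\|^2=\langle\phi,K_{\lambda^2}\phi\rangle\to\|T_\lambda\phi\|^2 .
\]
Weak convergence together with convergence of norms proves the claim.

\smallskip\noindent\underline{\textit{Part (a).}}
Each leaf encodes its element and writes it. Consider any other gate, and suppose its children have $n_1,n_2,\dots$ leaves below them. It reads their vectors $\Gamma_1,\Gamma_2,\dots$ and forms
\[
\Gamma=\sum_i\sqrt{n_i/\textstyle\sum_{i'}n_{i'}}\;\Gamma_i .
\]
The root takes the symbol of this vector, and every other gate writes the vector. Independent standard Gaussian inputs give a standard Gaussian output, so all rules preserve uniformity.

The whole procedure commutes with every permutation of the set $G$. When the inputs are independent $\beta$-copies of $\alpha$, the output law is therefore
\[
A(\beta)\,\delta_\alpha+(1-A(\beta))\,\mathrm{Unif}(G),
\]
where $A$ is a polynomial independent of $\alpha$, and $A(0)=0$. Let $\E_0$ denote expectation when the leaf elements are uniform. Then
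\[
(q-1)A(\beta)=\E_0\Big[\psi(\Gamma_{\rm root})\prod_{\text{leaves }v}\big(1+\beta\psi(\Gamma_v)\big)\Big],
\qquad
(q-1)A'(0)=\sum_v\E_0\big[\psi(\Gamma_v)\psi(\Gamma_{\rm root})\big].
\]

Under $\E_0$, the vectors that join the path from $v$ to the root are independent standard Gaussians. The vectors along this path thus form a Markov chain with successive operators
\[
K_\lambda,\ T_{w_1},\ K_\lambda,\ T_{w_2},\ \dots,\ K_\lambda,\ T_{w_s},
\]
where $w_1,\dots,w_s$ are the coefficients used on the path. Their product telescopes to $r^{-1/2}$. Products of strongly convergent contractions converge strongly, so the term for $v$ tends to $\langle\psi,T_{\lambda^s/\sqrt r}\psi\rangle$. By Eq.~\eqref{eq:stab},
\[
\lim_{m'\to\infty}A'(0)\ge4c_0\lambda^s\sqrt r .
\]

There are finitely many tree shapes of depth $s$ and degree at most $k$. Any sufficiently large $m'$ therefore gives $A'(0)\ge2c_0\lambda^s\sqrt r$ for all of them. For such an $m'$, there is a $\beta_*\in(0,1]$ with $A(\beta)\ge c_0\lambda^s\sqrt r\,\beta$ for all shapes and all $0\le\beta\le\beta_*$. Attenuation gives exactly the strength in (a).

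\smallskip\noindent\underline{\textit{Part (b).}}
Send each of the two elements along its path, taking the symbol and encoding it again at every gate. By the same symmetry, one edge turns a $\beta$-copy into a $\theta_1\beta$-copy, where
\[
\theta_1=\frac{\langle\psi,K_\lambda\psi\rangle}{q-1}\le1 .
\]
By Eq.~\eqref{eq:stab} and the convergence of $K_\lambda$, we may fix $m'$ so that $\theta_1>0$ as well.

At the gate where the paths meet, multiply the two symbols. A product with an independent uniform factor is uniform. Hence the product of independent copies of $\alpha$ and $\alpha'$ is a copy of $\alpha\alpha'$, and the strengths multiply. At most $2s$ edges are used. After attenuation, (b) holds with $\theta=\theta_1^{2s}$. \qed

\section{Computational time for training, prediction and simulation}\label{sm:time}

We count arithmetic operations and look-ups in the layout or in $\bx$.

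\smallskip\noindent\underline{\textit{Training and prediction.}}
The profiles and bit strings of SM~\ref{sm:exp} list all sets $J_\gamma$ of weight at most $\Lambda$, and hence $\mathfrak C(\Lambda)$, in time $n_O2^{\mathcal O(\Lambda)}$ up to logarithmic factors. If $L-t_0\ge\Lambda+s$, there is no index of weight at most $\Lambda$, so deep circuits need no enumeration. The weights $\tau_j$ take time polynomial in $\Lambda$.

Each feature is a product of $\mathcal O(\Lambda)$ factors. Thus $\hcs$ is trained in time $\mathcal O(nM\Lambda)$ by averaging $\yi\bPhi(\bxi)$. Training $\hqs$ is a convex quadratic minimization over a ball in $\mathbb R^M$. Projected gradient descent solves it to the required accuracy in time $\mathrm{poly}(n,M,B/\epsilon)$. Either model predicts in time $\mathcal O(M\Lambda)$.

\begin{proof}[Proof of Corollary~\ref{cor:sim}]
By Lemma~\ref{lem:exp}(iii), it suffices to compute $\sum_{W_\gamma\le\Lambda}f_\gamma(\bx)$ for each non-identity term $P$, with $\Lambda=\mathcal O(\log(2B/\epsilon))$.

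If $L<t_0+s$, this sum is zero when $w(P)>\Lambda$. Otherwise it equals $f_P$, whose cone has $\mathcal O(\Lambda)$ qubits and can be simulated directly.

If $L\ge t_0+s$, it is the sum over the paths of SM~\ref{sm:exp} of weight at most $\Lambda$. A string $Q_\ell$ has at most $4^{mk\,w(Q_\ell)}$ successors, and each layer adds at least one to the weight. A depth-first search therefore lists these paths and their amplitudes in time $2^{\mathcal O(\Lambda)}$. Each endpoint $Q_{t_0}$ occupies at most $k\Lambda$ wires. Its cone at the input has $\mathcal O(\Lambda)$ qubits, so $\Tr(\rho_{t_0}Q_{t_0})$ can also be computed in time $2^{\mathcal O(\Lambda)}$.

The total time is $n_O(2B/\epsilon)^{\mathcal O(1)}$. Circuits of two-qubit unitaries have $m=1$ and $\kappa\le2$, which gives the last assertion.
\end{proof}

\end{document}
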